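# THE CRITICAL DIMENSION FOR POST NORMALIZATION IN TANGENT SPACE ALIGNMENT ON REGULAR COVERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alignment algorithm of Ye, Zha and Li computes eigenvectors of an alignment matrix and then uses one patch to remove their linear ambiguity. With exact local coordinates, its output is correct up to a rigid motion. We determine what happens when the local coordinates are tangent projections. The data are noiseless samples of a $C^2$ isometric image of a $d$-dimensional cube. The coverings are regular: the points are quasi-uniform, and the patches have diameter $O(h)$, bounded multiplicity and uniformly well-conditioned overlaps. We prove that the algorithm converges on all such coverings as $h\to0$ if and only if $d\le4$. For $d\ge5$ we construct regular coverings of a piece of a circular cylinder on which the selected patch is exactly flat, yet the output collapses onto a hyperplane in mean square. Normalizing with all patches gives root mean square error $O(h)$ in every dimension, and uniform convergence for $d\le6$. For $d\ge7$, no affine post-processing converges uniformly on our examples. The patches in these examples are specially designed and are not nearest-neighbor sets.

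**1. Introduction.** In manifold learning one observes points $x_j=f(\tau_j)\in\mathbb R^m$, $1\le j\le N$, and seeks the parameters $\tau_j\in\mathbb R^d$. When $f$ is isometric, one hopes to find them up to a rigid motion. Local Tangent Space Alignment (LTSA) [15] projects small patches of the data onto approximate tangent spaces and assembles an alignment matrix from the resulting local coordinates. The eigenvectors for its smallest eigenvalues serve as global coordinates.

Ye, Zha and Li [13] proved that, for exact local coordinates on a fully overlapped covering, these eigenvectors give the parameters up to an affine map. They added a post normalization, which finds that map from the patch best approximated by its tangent space. Neglecting higher order terms, they concluded that LTSA with this step recovers an isometric parametrization up to a rigid motion. They left the effect of errors in the local coordinates as a topic for future work.

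The null space has since been studied in [5, 14], the smallest nonzero eigenvalue in [7], and the perturbation of the eigenspace in [6]. An estimate for the eigenspace controls an average over all points, whereas the post normalization differentiates the eigenvectors at one place. Goldberg, Zakai, Kushnir and Ritov [4] showed that LTSA can prefer wrong eigenvectors, for instance on a noisy strip. In the examples below there is no noise, and the eigenspace converges to the correct one.

In this paper we find the dimensions in which the conclusion of [13] holds for all regular coverings of a cube at scale $h$. For $d\le4$ the error is $O(h^{\min(1,\,2-d/2+\eta)})$, where $\eta>0$ depends on $d$ and the regularity constant. Our main result is a matching lower bound. For every $d\ge3$ and $0<\varepsilon<1/2$ there are regular coverings, with $f$ parametrizing a fixed circular cylinder, on which the root mean square error is at least
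$$c\min(1,\,h^{2-d/2+\varepsilon}).$$
Thus the best exponent valid for all regularity constants is $1/2$ when $d=3$. When $d=4$ there is convergence but no such positive exponent, and when $d\ge5$ convergence fails. For the maximum error under arbitrary affine post-processing we obtain analogous bounds for $d\ge5$, with $3-d/2$ in place of $2-d/2$.

The method comes from elliptic regularity theory. The quadratic form of the alignment matrix is a discrete Hessian energy [3, 11], whose coefficients are set by the shapes of the patches. Our upper bounds use Widman's hole-filling argument [12]. Our lower bounds realize a singular solution $|x|^\lambda$ of the kind found by Maz'ya [8] for fourth order equations; see also De Giorgi [2]. We follow Souček [10] in designing the coefficients around a divergence-free tensor. The work here is to produce such coefficients from unweighted patches, to excite the singularity by the actual errors of tangent projection, and to make the algorithm select a patch at the singularity.

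Section 2 proves the upper bounds, Section 3 constructs the examples, and Section 4 contains concluding remarks.

NOTATION. The vector of ones is $e$, and $e_1,\dots,e_d$ are the coordinate vectors of $\mathbb R^d$. For a matrix $X$, subtracting the mean column from every column gives $\hat X$. The pseudoinverse is $X^+$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $X:Y=\operatorname{tr}(X^TY)$. We write $|\cdot|$ for the Euclidean norm and $U(x,R)=\{y:|y-x|_\infty\le R\}$. Positive constants $c,C$ may change from line to line. They depend only on $d,K$ in Section 2 and only on $d,\varepsilon$ in Section 3. Always $h=1/n$, where the integer $n$ is sufficiently large in terms of the same quantities.

**2. Error Bounds on Regular Coverings.** Let $\Omega=[-1,1]^d$ and $K\ge1$. Let $f:\Omega\to\mathbb R^m$ be a $C^2$ map whose Jacobian has orthonormal columns and whose second derivative in each unit direction has norm at most $K$. Let the patches $\mathcal S_1,\dots,\mathcal S_s$ cover the sample $\mathcal S=\{\tau_1,\dots,\tau_N\}\subset\Omega$. Set $T=[\tau_1,\dots,\tau_N]$, and let $E_i$ select the columns belonging to $\mathcal S_i$. For any matrix $Y$ with $N$ columns, write $Y_i=YE_i$. In particular, the columns of $X_i$ are the data points $f(\tau)$, $\tau\in\mathcal S_i$.

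DEFINITION 2.1. *The covering is $(h,K)$-regular if the following hold.*

- *(R1) Each $U(x,h)$ with $x\in\Omega$ contains a sample point, and distinct sample points are at least $h/K$ apart.*
- *(R2) Each patch has diameter at most $Kh$ and satisfies $\sigma_d(\hat T_i)\ge h/K$. Each point belongs to at most $K$ patches.*
- *(R3) Any two patches meeting a common $U(x,2h)$ are joined by a chain of at most $K$ patches in which each consecutive intersection, after centering, has $\sigma_d\ge h/K$.*

Such a covering is fully overlapped in the sense of [13], and even has a connected overlap graph. Its patches have bounded cardinality, and both $N$ and $s$ are comparable to $h^{-d}$. We study Algorithm 3.1 of [13] with tangent projections.

ALGORITHM 2.1.

1. Let $\Theta_i$ consist of the coordinates of $\hat X_i$ along its $d$ leading left singular vectors. Choose the index $p$ that minimizes $\sigma_{d+1}(\hat X_p)/\sigma_1(\hat X_p)$.
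2. Let $Q_i$ be the orthogonal projection with null space $\operatorname{span}[e,\Theta_i^T]$, and let $\Psi=\sum_iE_iQ_iE_i^T$. Compute an orthonormal basis $[e/\sqrt N,Z^T]$ of the eigenspace for the $d+1$ smallest eigenvalues of $\Psi$.
3. Return $T^{\rm one}=\Theta_p\hat Z_p^+Z$.

For comparison we use a normalization that involves every patch, in the spirit of the Gram matrix fitting in [9]:
$$T^{\rm all}=\Big(\frac1s\sum_i(\hat Z_i\Theta_i^+)(\hat Z_i\Theta_i^+)^T\Big)^{-1/2}Z. \tag{2.1}$$
For $Y=[y_1,\dots,y_N]$, let $\operatorname{err}_2(Y)$ and $\operatorname{err}_\infty(Y)$ be the root mean square and the maximum of $|y_j-V\tau_j-b|$, each minimized over orthogonal $V$ and $b\in\mathbb R^d$.

Let $P_i$ be the orthogonal projection with null space $\operatorname{span}[e,T_i^T]$, and let $J_i$ be the one with null space $\operatorname{span}(e)$. We first compare $Q_i$ with $P_i$.

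LEMMA 2.2. *Let $\Delta_i=\frac12J_i\big[\,|\tau_j-\tau_k|^2-|x_j-x_k|^2\,\big]_{j,k}J_i$, where $j,k$ run over the $i$th patch. Then $\Delta_i=O(h^4)$, and there is an orthogonal $V_i$ such that*
$$Q_i-P_i=O(h^2),\qquad \Theta_i=V_i\hat T_i+O(h^3),\qquad Q_i\hat T_i^T=-P_i\Delta_i\hat T_i^++O(h^5).$$

*Proof.* We drop the index $i$. A segment of length $l$ is mapped to a unit speed curve of curvature at most $K$, whose squared chord lies between $l^2-K^2l^4/12$ and $l^2$. Hence $\Delta=O(h^4)$.

The Gram matrix $G=\hat X^T\hat X$ equals $\hat T^T\hat T+\Delta$, and $\hat T^T\hat T$ has exactly $d$ nonzero eigenvalues, each at least $h^2/K^2$. The $\sin\Theta$ theorem [1] gives $Q-P=O(h^2)$. Moreover $QG=GQ=O(h^4)$ and $\Theta^T\Theta=G-GQ=\hat T^T\hat T+O(h^4)$. It follows that $\Theta\hat T^+$ is within $O(h^2)$ of an orthogonal matrix. Since $\Theta=(\Theta\hat T^+)\hat T+\Theta(P-Q)$, the second formula follows. Finally, $P\hat T^+=0$ gives
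$$Q\hat T^T=Q(G-\Delta)\hat T^+=QG(Q-P)\hat T^+-Q\Delta\hat T^+,$$
which implies the third. $\square$

We regard $u\in\mathbb R^N$ as a function on $\mathcal S$ and abbreviate $P_iE_i^Tu$ to $P_iu$, and likewise for $Q_i$ and $J_i$. Thus $P_iu$ is the residual of the least squares affine fit to $u$ on $\mathcal S_i$. Denote the gradient of that fit by $D_iu$, and the space of affine functions on $\mathcal S$ by $\mathcal A$. Put
$$\|u\|_0^2=h^d|u|^2,\qquad \|u\|_1^2=h^{d-2}\sum_i|J_iu|^2,\qquad [u]^2=h^{d-4}\sum_i|P_iu|^2 .$$
Restricting the last sum to the patches that meet $U(x,R)$ defines $[u]_{x,R}$. Let $\Gamma=\Omega\cap h\mathbb Z^d$ and $L=K^2+2$.

LEMMA 2.3. *Let $x\in\Gamma$, and let $R\le4$ be a positive multiple of $h$. Let $\Gamma'$ be the box $\Gamma\cap U(x,R)$ or, if $d\ge2$ and $R\le1/8$, the shell $\{y\in\Gamma:R\le|y-x|_\infty\le6R\}$. Let $I_t$ index the patches meeting $U(y,th)$ for some $y\in\Gamma'$. For each $u$ there is an affine function $\ell$ with*
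$$\sum_{i\in I_1}\Big(R^{-4}|E_i^T(u-\ell)|^2+R^{-2}|D_i(u-\ell)|^2\Big)\le Ch^{-4}\sum_{i\in I_L}|P_iu|^2. \tag{2.2}$$
*Furthermore,*
$$\|u\|_0+\|u\|_1\le C[u]\qquad\text{for }u\perp\mathcal A. \tag{2.3}$$

*Proof.* We use the lattice Poincaré inequality
$$\sum_{y\in\Gamma'}|\phi(y)-\bar\phi|^2\le C(R/h)^2\sum_{y\sim y'}|\phi(y)-\phi(y')|^2, \tag{2.4}$$
where $\bar\phi$ is the mean and the last sum is over neighbors in $\Gamma'$. It is standard for rectangular boxes with sides $O(R)$. The shell is the union of the boxes $\Gamma_j^\pm=\{y\in\Gamma':\pm(y_j-x_j)\ge R\}$. After reflections we may assume that all $x_j\le0$. Then each $\Gamma_k^+$ has at least $(R/h)^d$ points and contains at least a third of $\Gamma_j^\pm$ for $j\ne k$. Comparing means on these intersections gives (2.4) for the shell.

For $y\in\Gamma'$, choose a patch meeting $U(y,h)$ and let $\ell_y$ be its affine fit. Let $\rho(y)^2$ be the sum of $|P_iu|^2$ over the patches meeting $U(y,Lh)$. The fits of patches $i$ and $j$ differ on their intersection by at most $|P_iu|+|P_ju|$. By (R3), the fit $\ell'$ of any patch meeting $U(y,2h)$ therefore satisfies
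$$|(\ell'-\ell_y)(y)|+h|\nabla(\ell'-\ell_y)|\le C\rho(y). \tag{2.5}$$
Applying (2.4) to $g(y)=\nabla\ell_y$ gives $\sum|g-\bar g|^2\le CR^2h^{-4}\sum\rho^2$. The function $\phi(y)=\ell_y(y)-\bar g^Ty$ has increments at most $h|g-\bar g|+C\rho$, so a second application gives $\sum|\phi-\bar\phi|^2\le CR^4h^{-4}\sum\rho^2$. These estimates and (2.5) prove (2.2) with $\ell(y)=\bar\phi+\bar g^Ty$.

For $\Gamma'=\Gamma$ we obtain $\|u-\ell\|_0+\|u-\ell\|_1\le C[u]$. By (R1), $\|\ell\|_0$ is comparable to $|\ell(0)|+|\nabla\ell|$, so $\|\ell\|_1\le C\|\ell\|_0$. If $u\perp\mathcal A$, then $\|\ell\|_0\le\|u-\ell\|_0$, and (2.3) follows. $\square$

The next lemma replaces the eigenvalue problem by the normal equations of a least squares problem.

LEMMA 2.4. *We have $Z=AY$, where $A$ is invertible and the rows of $Y-\hat T$ are orthogonal to $\mathcal A$. Let $a$ and $v$ be corresponding rows of $\hat T$ and $Y-\hat T$. Then $[v]\le Ch$. If $r_i=Q_ia+O(h^4)$ for all $i$, and $u$ solves*
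$$\sum_i\langle P_iu+r_i,P_i\phi\rangle=0\qquad\text{for all }\phi\in\mathbb R^N, \tag{2.6}$$
*then $[v-u]\le Ch^2$.*

*Proof.* Define $\mathcal Pu=h^{d/2-2}(P_iu)_i$ and $\mathcal Qu=h^{d/2-2}(Q_iu)_i$. Then $|\mathcal Pu|=[u]$, and the Rayleigh quotient of $h^{-4}\Psi$ is $|\mathcal Qu|^2/\|u\|_0^2$. Since $P_i$ and $Q_i$ annihilate constants, Lemma 2.2 gives
$$|(\mathcal Q-\mathcal P)u|\le Ch\|u\|_1. \tag{2.7}$$
The quotient is thus at most $Ch^2$ on $\mathcal A$, and by (2.3) it is at least $c$ on $\mathcal A^\perp$. So $d+1$ eigenvalues are at most $Ch^2$ and the others are at least $c$. The eigenspace of the former meets $\mathcal A^\perp$ trivially, and hence projects bijectively onto $\mathcal A$. Define the rows of $Y$ as the preimages $z=a+v$ of the rows of $\hat T$. They are independent and orthogonal to $e$, so $Z=AY$.

Next, $[v]\le2|\mathcal Qv|\le2|\mathcal Qz|+2|\mathcal Qa|\le Ch(1+\|v\|_0)$, whence $[v]\le Ch$. For $\phi\perp\mathcal A$ we have
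$$|\langle\mathcal Qz,\mathcal Q\phi\rangle|\le\|h^{-4}\Psi z\|_0\|\phi\|_0\le Ch^2[\phi].$$
Using $|\mathcal Qz|\le Ch$ and applying (2.7) to $\phi$ and $v$, we get $|\langle\mathcal Pv+\mathcal Qa,\mathcal P\phi\rangle|\le Ch^2[\phi]$. This extends to all $\phi$, since $\mathcal P$ annihilates $\mathcal A$. Replacing $Q_ia$ by $r_i$ changes $\mathcal Qa$ by $O(h^2)$. Subtract (2.6), suitably scaled, and take $\phi=v-u$. $\square$

LEMMA 2.5. *If $d\ge2$, there is $\eta=\eta(d,K)\in(0,1/2)$ such that each row $v$ of $Y-\hat T$ satisfies $[v]_{x,R}\le ChR^\eta$ for all $x\in\Gamma$ and $R\ge h$.*

*Proof.* By Lemma 2.4 it suffices to prove this for a solution $u$ of (2.6) with $r_i=Q_ia=O(h^3)$. Put $\mathcal E(R)=[u]_{x,R}^2$, so that $\mathcal E(R)\le Ch^2$.

Let $R\in[4Lh,1/8]$ be a multiple of $h$, and take $\ell$ from Lemma 2.3 for the shell. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $U(x,3R)$ and to $0$ outside $U(x,4R)$, such that $|\nabla^k\chi|\le CR^{-k}$ for $k=1,2$. We test (2.6) with $\phi=\chi(u-\ell)$.

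For patches inside $U(x,3R)$ we have $P_i\phi=P_iu$, and for patches outside $U(x,4R)$ we have $P_i\phi=0$. Each remaining patch belongs to $I_1$. On it, split $u-\ell$ into its affine fit and the residual $P_iu$. Taylor's formula for the product of $\chi$ and the fit gives
$$|P_i\phi|\le|P_iu|+Ch^2\big(R^{-1}|D_i(u-\ell)|+R^{-2}|E_i^T(u-\ell)|\big).$$
The patches in $I_L$ meet $U(x,8R)$ and miss $U(x,R/2)$. Only $O((R/h)^d)$ patches contribute to (2.6). Hence (2.2) and Young's inequality yield
$$\mathcal E(R/2)\le C\big(\mathcal E(8R)-\mathcal E(R/2)\big)+Ch^2R^d.$$
Therefore $\mathcal E(R/2)\le16^{-2\eta}\mathcal E(8R)+h^2R^d$ for some $\eta\in(0,1/2)$. Since $2\eta<d$, iteration along radii with ratio $16$, together with monotonicity, gives $\mathcal E(R)\le Ch^2R^{2\eta}$ for all $R\ge h$. $\square$

THEOREM 2.6. *There is $\eta=\eta(d,K)\in(0,1/2)$ such that, for every $f$ as above and every $(h,K)$-regular covering with $h$ small, the following hold.*

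*(a) If $d\le4$, then $\operatorname{err}_\infty(T^{\rm one})\le Ch^{\min(1,\,2-d/2+\eta)}$, whichever patch is used in Step 3.*

*(b) For every $d$, $\operatorname{err}_2(T^{\rm all})\le Ch$ and $\operatorname{err}_\infty(T^{\rm all})\le Ch^{\min(1,\,3-d/2+\eta)}$.*

*Proof.* Let $v$ be a row of $Y-\hat T$. Fix a patch $i$ and a point $x\in\Gamma$ such that the patch meets $U(x,h)$. For $R=h,2h,4h,\dots$, let $\ell_R$ satisfy (2.2) for $v$ on the box of radius $R$. Stop at the first $R\ge2$, where (2.3) allows $\ell_R=0$.

For these boxes $I_1$ has at least $c(R/h)^d$ elements. Comparing (2.2) at two successive radii and using Lemma 2.5, we get
$$|(\ell_R-\ell_{2R})(x)|+R|\nabla(\ell_R-\ell_{2R})|\le ChR^{2-d/2+\eta}.$$
Also $|E_i^T(v-\ell_h)|\le Ch^{3-d/2+\eta}$. For $d=1$ these estimates hold with $\eta=0$ by Lemma 2.4, which suffices. Summing the geometric series gives
$$|J_iv|\le Ch^{1+\alpha},\qquad |v|_\infty\le Ch^{\beta}, \tag{2.8}$$
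where $\alpha=\min(1,2-d/2+\eta)$ and $\beta=\min(1,3-d/2+\eta)$.

If $d\le4$, then $\alpha>0$ and $\beta=1$. Thus $\sigma_d(\hat Y_p)\ge ch$ and $\Theta_p=V_p\hat Y_p+O(h^{1+\alpha})$. Whenever $\hat Y_p$ has full row rank, $(A\hat Y_p)^+=\hat Y_p^+A^{-1}$, so
$$T^{\rm one}=\Theta_p\hat Y_p^+Y. \tag{2.9}$$
Here $\Theta_p\hat Y_p^+=V_p+O(h^\alpha)$, which proves (a).

For (b), Lemma 2.2 gives $\hat Y_i\Theta_i^+=V_i^T+O(h^2+\|\hat Y_i-\hat T_i\|/h)$. The error term has root mean square $O(h)$ over $i$, because $\|v\|_1\le Ch$ for each row $v$. The average in (2.1) is therefore $A(I+O(h))A^T$. Hence $T^{\rm all}=BY$ with $B(I+O(h))B^T=I$, and $B$ is within $O(h)$ of an orthogonal matrix. Now use $\|v\|_0\le Ch$ and (2.8). $\square$

**3. Coverings That Attain the Bounds.** Fix $d\ge3$ and $0<\varepsilon<1/2$, and set
$$\lambda=2-d/2+\varepsilon,\qquad f(t_1,\dots,t_d)=(\cos t_1,\sin t_1,t_2,\dots,t_d). \tag{3.1}$$
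Then $\lambda<1$ and $\lambda\ne0$. We first design a Hessian energy for which $|x|^\lambda$ is stationary.

With $\omega=x/|x|$, the Hessian of $|x|^\lambda/\lambda$ is $|x|^{\lambda-2}H$, where $H=H(\omega)=I+(\lambda-2)\omega\omega^T$. For symmetric $X$ write $X^\sharp=(\operatorname{tr}X)I-X$. Call $q\in\mathbb Z^d$ *admissible* if
$$\kappa_q=q_1^3(q_2+\dots+q_d)/18\ne0 .$$

LEMMA 3.1. *There is a finite set $\mathcal D$ of pairwise nonparallel admissible vectors, with the matrices $qq^T$ spanning all symmetric matrices, that has the following property. For each linear map $\mathbb E_0$ on symmetric matrices there are $\mu>0$ and smooth functions $a_q\ge1$ on the unit sphere such that the map*
$$\mathbb E(\omega)X=\mathbb E_0X+\sum_{q\in\mathcal D}a_q(\omega)(q^TXq)\,qq^T$$
*satisfies $\mathbb E(\omega)H(\omega)=\mu H(\omega)^\sharp$ for all $\omega$.*

*Proof.* Fix $\omega$, and let $\mathcal C$ be the convex cone generated by the matrices $G_q=(q^THq)qq^T$ with $q$ admissible. Suppose that $X$ is symmetric and $X:G_q\ge0$ for all these $q$. Admissible directions are dense, so $(y^THy)(y^TXy)\ge0$ for all $y$. For each unit vector $y'\perp\omega$, the form $y^THy$ changes sign at $y=\omega\pm\sqrt{1-\lambda}\,y'$. Hence $y^TXy$ vanishes at these vectors. This forces $X$ to be a multiple of $H$, necessarily a nonnegative one.

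The closure of $\mathcal C$ is therefore the half-space $\{X:\ X:H\ge0\}$. Since
$$H^\sharp:H=(d-1)(2\lambda+d-4)=2\varepsilon(d-1)>0,$$
the matrix $H^\sharp$ is interior to $\mathcal C$, and hence to the cone generated by finitely many $G_q$. This persists for nearby $\omega$. By compactness one finite set $\mathcal D$ works for all $\omega$. We may discard parallel vectors from it, and its matrices $qq^T$ span because the cone has interior.

For large $\mu$, the matrix $H^\sharp-\mu^{-1}(\mathbb E_0H+\sum_{q\in\mathcal D}G_q)$ is still interior for every $\omega$. It thus equals $\sum_qb_qG_q$ with all $b_q>0$. The map $b\mapsto\sum_qb_qG_q$ is onto, so the $b_q$ can be chosen smooth locally. A partition of unity makes them smooth globally. Take $a_q=1+\mu b_q$. $\square$

Until the proof of Theorem 3.4 we measure positions in units of $h$, so that $\Gamma=\mathbb Z^d\cap[-n,n]^d$. Let $\partial_j$ be the forward difference and $\partial^2\phi$ the matrix $(\partial_j\partial_k\phi)$. Let $\|\partial\phi\|$ and $\|\partial^2\phi\|$ be the Euclidean norms of the arrays of all first and all second differences defined in $\Gamma$.

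Fix an integer $\nu\ge2$ with $\mathcal D\subset\Lambda:=\{-\nu,\dots,\nu\}^d$. A *stencil* is a vector $\gamma\in\mathbb R^\Lambda$ orthogonal to the affine functions. Put
$$\gamma\phi(x)=\sum_{y\in\Lambda}\gamma(y)\phi(x+y),\qquad M_\gamma=\tfrac12\sum_{y\in\Lambda}\gamma(y)yy^T .$$
For example, $\delta_q\phi(x)=\phi(x+q)-2\phi(x)+\phi(x-q)$ has $M_{\delta_q}=qq^T$. By Newton's interpolation formula on $\Lambda$, a stencil that annihilates quadratics is a linear combination of third differences supported in $\Lambda$. This applies to $\gamma-M_\gamma:\partial^2$. Summing by parts, we get for any $g$ supported in $|x|\le n/2$
$$\Big|\sum_xg(x)\big(\gamma\phi-M_\gamma:\partial^2\phi\big)(x)\Big|\le C|\gamma|\,\|\partial g\|\,\|\partial^2\phi\|. \tag{3.2}$$

Apply Lemma 3.1 with $\mathbb E_0X=\sum_\gamma(M_\gamma:X)M_\gamma$, summed over an orthonormal basis of the stencils. Write $a_q(x)=a_q(x/|x|)$ and $a_q(0)=1$.

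Let $\theta_0=1/(16\nu)$. On $[\theta_0,2\theta_0]$ the function $\theta^2/(2+2\theta^2)$ increases by a factor greater than $2$. For each $x$ and $q$ we can therefore choose $\theta$ in this interval and a positive integer $b\le C$ such that
$$a_q(x)=\frac16+\frac{b\,\theta^2}{2+2\theta^2}. \tag{3.3}$$

THE COVERING. For distinct nonzero numbers $t,t'$ and a sign $\zeta$, define
$$\mathcal R(x,q;t,t',\zeta)=\{x,\ x+tq,\ x+t'q,\ x+\zeta e_2,\dots,x+\zeta e_d\}.$$
Since $q_1\ne0$, these $d+2$ points span $\mathbb R^d$ affinely. Their only affine dependence is that of the first three. Given signs $\zeta(x,q)$ and a point $x_*\in\Gamma$ with $|x_*|\le n/2$, take the following patches.

1. *Cubes:* all sets $x+\Lambda$ contained in $\Gamma$.
2. *Weights:* for each $x\in\Gamma$ with $|x|\le n/2$ and each $q\in\mathcal D$, with $\theta,b$ from (3.3), $b$ copies of each of $\mathcal R(x,q;\theta,1,1)$ and $\mathcal R(x,q;\theta,-1,1)$ and of their reflections through $x$.
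3. *Switches:* for the same $x$ and $q$, the patch $\mathcal R(x,q;-1,1,\zeta(x,q))$.
4. *A flat patch* $\mathcal S_p=x_*+\{\frac14,\frac12\}^d$ and its *link* $\mathcal S_{p'}=\mathcal S_p\cup\{x_*,x_*+e_1,\dots,x_*+e_d\}$.

The sample is the union of the patches. For functions on $\Gamma$ define
$$\mathcal B(u,\phi)=\sum_{\text{cubes }i}\langle P_iu,P_i\phi\rangle+\sum_{|x|\le n/2}\ \sum_{q\in\mathcal D}a_q(x)\,\delta_qu(x)\,\delta_q\phi(x).$$
This form depends on neither $\zeta$ nor $x_*$. Every second difference is supported in a cube, so
$$\|\partial^2\phi\|^2\le C\mathcal B(\phi,\phi). \tag{3.4}$$
For any real array $\zeta$, let $u^\zeta$ be the solution, unique up to an affine function, of
$$\mathcal B(u^\zeta,\phi)=\sum_{|x|\le n/2}\ \sum_{q\in\mathcal D}\zeta(x,q)\,\kappa_q\,\delta_q\phi(x)\qquad\text{for all }\phi. \tag{3.5}$$

LEMMA 3.2. *The covering is $(h,K)$-regular with $K=K(d,\varepsilon)$, and $p$ is the only index with $\sigma_{d+1}(\hat X_p)=0$. If $v$ is the first row of $Y-\hat T$ and $\tilde v=h^{-3}v$, then*
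$$\|\partial^2(\tilde v-u^\zeta)\|+|P_{p'}\tilde v|\le Cn^{(d-1)/2}.$$

*Proof.* The points $x\pm\theta q$ lie in $U(x,1/8)$, and the directions $q$ are nonparallel. The sample is therefore uniformly separated, and (R1) and (R2) follow. Each weight, each switch and the link share the vertices of a nondegenerate lattice simplex with a cube. Adjacent cubes do so with each other, and the link contains $\mathcal S_p$. This gives (R3).

Let $t$ denote the first coordinate. It takes two values on $\mathcal S_p$, whose image is thus the vertex set of a $d$-dimensional rectangular box. In every other patch, $t$ takes at least three values and each of $e_2,\dots,e_d$ is a difference of two points. Three points of a circle are not collinear, so the image of such a patch spans $\mathbb R^{d+1}$ affinely.

We next compute the local errors. For the cylinder, the bracket defining $\Delta_i$ has entries $h^4(t_j-t_k)^4/12+O(h^6)$. Let $D_{i,1}$ be the first component of $D_i$, in lattice units. It sends $1$ to $0$ and $t$ to $1$. Expanding the fourth power in Lemma 2.2 gives, for the first row $a$ of $\hat T$,
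$$Q_ia=h^3\tilde r_i+O(h^5),\qquad \tilde r_i=P_i\Big(\frac{t^3}6-\frac{t^2}4D_{i,1}(t^2)\Big). \tag{3.6}$$
The vector $\tilde r_i$ is unchanged when the patch is translated, and changes sign when the patch is reflected through a point. Let $\tilde u$ solve (2.6) with $\tilde r_i$ in place of $r_i$. Lemma 2.4 gives
$$\Big(\sum_i|P_i(\tilde v-\tilde u)|^2\Big)^{1/2}\le Cn^{d/2-1}. \tag{3.7}$$

Take any $\phi$ on $\Gamma$, and extend it to the sample so as to minimize $\sum_i|P_i\phi|^2$. We evaluate the equation for $\tilde u$ with this test function, one type of patch at a time.

On $\mathcal S_p$ the extension is the affine interpolant from the simplex at $x_*$. Hence $P_p\phi=0$ and $P_{p'}\phi=0$.

For the weights, the value $\xi=\phi(x+\theta q)$ minimizes
$$\frac{\big(\xi-(1-\theta)\phi(x)-\theta\phi(x+q)\big)^2}{1+(1-\theta)^2+\theta^2}+\frac{\big(\xi-(1+\theta)\phi(x)+\theta\phi(x-q)\big)^2}{1+(1+\theta)^2+\theta^2}.$$
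The minimum is $\theta^2(\delta_q\phi(x))^2/(4+4\theta^2)$. On each weight, $P_i\phi$ is thus $\delta_q\phi(x)$ times a fixed vector, and the reflected weight has the same vector. The terms $\langle\tilde r_i,P_i\phi\rangle$ of the weights therefore cancel in pairs.

A switch has $|P_i\phi|^2=(\delta_q\phi(x))^2/6$. Put the origin at $x$ and write $\zeta=\zeta(x,q)$. Then $P_it^3=0$. The affine fit to $t^2$ equals $2q_1^2/3$ on the collinear triple and $0$ at the other points. Hence $D_{i,1}(t^2)=\frac23\zeta q_1(q_2+\dots+q_d)$, and
$$\langle\tilde r_i,P_i\phi\rangle=-\zeta\,\kappa_q\,\delta_q\phi(x).$$

On all cubes $\tilde r_i$ is the same odd stencil. It annihilates quadratics and is thus a combination of third differences. The sum of $\langle\tilde r_i,P_i\phi\rangle$ over the cubes telescopes to $O(n^{d-1})$ second differences, each with a bounded coefficient. It is therefore $O(n^{(d-1)/2}\|\partial^2\phi\|)$.

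By (3.3), $\mathcal B$ is the Schur complement on $\Gamma$ of the form $\sum_i\langle P_i\cdot,P_i\cdot\rangle$. So $\sum_i\langle P_i\tilde u,P_i\phi\rangle=\mathcal B(\tilde u,\phi)$, and we have shown
$$|\mathcal B(\tilde u-u^\zeta,\phi)|\le Cn^{(d-1)/2}\|\partial^2\phi\|.$$
With (3.4) and (3.7), this bounds $\|\partial^2(\tilde v-u^\zeta)\|$ as claimed.

Finally, let $\ell$ interpolate $\tilde u$ on the simplex at $x_*$. Test the equation for $\tilde u$ with the function equal to $\tilde u-\ell$ on $\mathcal S_p$ and to $0$ elsewhere. Its residuals on the patches $p,p'$ are those of $\tilde u$, and all others vanish. Hence $|P_{p'}\tilde u|\le C$, and (3.7) completes the proof. $\square$

It remains to set the switches. For a function $u$ on $\Gamma$, let $g_x(u)$ be $\partial_1u(x)$ minus the mean of $\partial_1u$. This functional annihilates affine functions. By (2.4), the means of $\partial_1u$ on the boxes of radii $R$ and $2R$ about $x$ differ by at most $CR^{1-d/2}\|\partial^2u\|$. Since $d\ge3$, summation over $R=1,2,4,\dots$ gives
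$$|g_x(u)|\le C\|\partial^2u\|. \tag{3.8}$$

LEMMA 3.3. *There are signs $\zeta(x,q)$ and a point $x_*\in\Gamma$ with $|x_*|\le C$ such that $g_{x_*}(u^\zeta)\ge cn^{2-\lambda}$.*

*Proof.* Let $w_0(y)=\chi(y)|y|^\lambda/\lambda$, where $\chi$ is smooth, equals $1$ for $|y|\le1/6$ and vanishes for $|y|\ge1/3$. By Lemma 3.1, the matrix field
$$F=\mathbb E\,\nabla^2w_0-\mu(\nabla^2w_0)^\sharp$$
is smooth and supported in $1/6\le|y|\le1/3$. Write $F=\sum_qF_q\,qq^T$ with smooth coefficients supported in the same set. Let $w(x)=n^\lambda w_0(x/n)$, and assign the value $0$ to $w$ and $\nabla^2w$ at the origin. We claim that
$$\Big|\mathcal B(w,\phi)-n^{\lambda-2}\sum_{x,q}F_q(x/n)\,\delta_q\phi(x)\Big|\le C\|\partial^2\phi\|. \tag{3.9}$$

Call a lattice function *negligible* if it is bounded by $C(1+|x|)^{\lambda-3}$. Such a function has bounded Euclidean norm, because $2(\lambda-3)<-d$. For $k\le3$ we have $|\nabla^kw|\le C|x|^{\lambda-k}$, and also $|\nabla a_q|\le C/|x|$. Hence $\gamma w-M_\gamma:\nabla^2w$ is negligible for each stencil $\gamma$ in use. So are the first differences of $\gamma w$, of $a_q\delta_qw$ and of $n^{\lambda-2}F_q(x/n)$. By (3.2), the expression inside the absolute value in (3.9) equals, up to $O(\|\partial^2\phi\|)$,
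$$\sum_x\big(\mathbb E\nabla^2w-n^{\lambda-2}F(x/n)\big):\partial^2\phi=\mu\sum_x(\nabla^2w)^\sharp:\partial^2\phi .$$
Replacing the derivatives of $w$ by backward differences $\bar\partial_j$ is a negligible change. The last sum then becomes
$$\sum_x\sum_{j,k}\big(\bar\partial_j^2w\;\partial_k^2\phi-\bar\partial_j\bar\partial_kw\;\partial_j\partial_k\phi\big),$$
which is zero by summation by parts. This proves (3.9).

Put $\zeta^0(x,q)=F_q(x/n)/\kappa_q$ and $u^0=n^{\lambda-2}u^{\zeta^0}$. By (3.4), (3.5) and (3.9), $\|\partial^2(u^0-w)\|\le C$. On the other hand, for $1\le|x|\le n/8$,
$$\partial_1^2w(x)=|x|^{\lambda-2}H_{11}(x/|x|)+O(|x|^{\lambda-3}).$$
Thus $\sum_{|x|\le R}|\partial_1^2w|^2\ge cR^{2\varepsilon}-C$ for $R\le n/8$. We can therefore fix $R$, independent of $n$, such that $\sum_{|x|\le R}|\partial_1^2u^0|^2\ge1$. Since $\partial_1^2u^0(x)=g_{x+e_1}(u^0)-g_x(u^0)$, some $x_*$ with $|x_*|\le R+1$ has $|g_{x_*}(u^0)|\ge c$.

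The array $\zeta^0$ has bounded entries. Hence the linear functional $\zeta\mapsto g_{x_*}(u^\zeta)$ has maximum at least $cn^{2-\lambda}$ on the cube $|\zeta|_\infty\le1$. The maximum is attained at a vertex, which is an array of signs. $\square$

We can now prove the main result.

THEOREM 3.4. *Let $d\ge3$ and $0<\varepsilon<1/2$, and let $f$ be the cylinder map in (3.1). There are $K,c,C>0$ such that, for every sufficiently small $h=1/n$, some sample in $\Omega$ has an $(h,K)$-regular covering with the following properties.*

*(a) Algorithm 2.1 selects a unique patch, this patch has $\sigma_{d+1}=0$, and*
$$\operatorname{err}_2(T^{\rm one})\ge c\min(1,\,h^{2-d/2+\varepsilon}).$$

*(b) If $d\ge5$, some unit vector $y$ satisfies $N^{-1/2}|y^TT^{\rm one}|\le Ch^{d/2-2-\varepsilon}$, which tends to $0$.*

*(c) If $d\ge5$, every $W\in\mathbb R^{d\times d}$ satisfies*
$$\operatorname{err}_\infty(WZ)\ge c\min(1,\,h^{3-d/2+\varepsilon}).$$

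*Proof.* Choose $\zeta$ and $x_*$ by Lemma 3.3. Since $\varepsilon<1/2$, we have $n^{(d-1)/2}=o(n^{2-\lambda})$. Lemma 3.2 and (3.8) thus give $g_{x_*}(\tilde v)\ge cn^{2-\lambda}$. The mean of $\partial_1\tilde v$ has absolute value at most $Ch^{-2}\|v\|_1\le Cn=o(n^{2-\lambda})$. Hence $\partial_1\tilde v(x_*)\ge cn^{2-\lambda}$.

By Lemma 3.2, $\tilde v$ is affine on the link up to $o(n^{2-\lambda})$. Its least squares slope on $\mathcal S_p$ in the first direction is therefore at least $cn^{2-\lambda}$. In the original units, the first row $z$ of $Y$ satisfies
$$e_1^TD_pz\ge1+ch^\lambda. \tag{3.10}$$

Since $\mathcal S_p$ is the vertex set of a cube, $\hat T_p\hat T_p^T=\rho^2I$ with $\rho$ comparable to $h$. The map $f$ shortens one side of this cube and preserves the others, so $\|\Theta_p\|=\rho$. Taking the inner product of the first rows of $\hat Y_p$ and $\hat T_p$ and using (3.10), we get
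$$\|\hat Y_p\|\ge\rho(1+ch^\lambda). \tag{3.11}$$
Write $T^{\rm one}=BY$. If $\hat Y_p$ is rank deficient, then $B$ is singular. Otherwise (2.9) gives $\sigma_d(B)\le\|\Theta_p\|/\|\hat Y_p\|$. In either case
$$\sigma_d(B)\le(1+ch^\lambda)^{-1}. \tag{3.12}$$

The rows of $\hat T$ are orthogonal to $e$ and to the rows of $Y-\hat T$, and $\sigma_d(\hat T)\ge c\sqrt N$. For every $d\times d$ matrix $B$ it follows that
$$\operatorname{err}_2(BY)\ge c\min_{V^TV=I}\|B-V\|\ge c\,(1-\sigma_d(B)). \tag{3.13}$$
Now (a) follows from Lemma 3.2, (3.12) and (3.13). For (b), take $y$ with $|y^TB|=\sigma_d(B)$ and use $\|Y\|\le C\sqrt N$.

For (c), write instead $WZ=BY$, and note that $\lambda<0$. If $\sigma_d(B)\le1/2$, then (3.13) gives $\operatorname{err}_\infty(WZ)\ge c$. Otherwise (3.11) gives $\|B\hat Y_p\|\ge ch^{1+\lambda}$. Two points of $\mathcal S_p$ are then mapped at least $ch^{1+\lambda}$ apart, while their true distance is $O(h)=o(h^{1+\lambda})$. For any rigid motion, one of them has error at least $ch^{1+\lambda}$. $\square$

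REMARK 3.1. The covering lists some patches several times. To make them distinct, give each copy of a weight one additional nearby point that belongs to no other patch. Place these points symmetrically about $x$ and keep them uniformly separated. Minimizing over their values changes neither $\mathcal B$ nor the cancellation in Lemma 3.2, so the theorem remains true.

**4. Concluding Remarks.** On regular coverings of a cube, the post normalization of [13] always converges precisely when $d\le4$. Its failure in higher dimensions occurs with noiseless analytic data, well-conditioned overlaps and an exactly flat reference patch. The unwanted eigenvalues even exceed the wanted ones by a factor of at least $ch^{-2}$. The normalization (2.1) restores convergence in mean square in every dimension. It also converges uniformly for $d\le6$, and no affine post-processing extends that range.

The lower bounds use the freedom, allowed in [13], to choose any fully overlapped covering, and the constant $K$ in them depends on $d$ and $\varepsilon$. We have not determined whether the same critical dimensions hold when every patch must be a $k$-nearest-neighbor set.
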